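\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\FF}{\mathcal F}
\newcommand{\PP}{\mathcal P}
\newcommand{\CC}{\mathcal C}
\newcommand{\IR}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{How many levels of knowledge does the interim core need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{interim} core, a coalition blocks only if its members' gains are common knowledge among them. We let it block as soon as gains larger than $\eps$ are mutual knowledge of order $k$. There are $n$ players, with finite information partitions and concave utilities valued in $[0,1]$. We prove that the resulting core is nonempty when $k\geq 3\lceil 2(n+1)/\eps\rceil$, whatever the partitions and the prior. For $\eps\leq 1/20$, it can be empty when $k<\lfloor n/2\rfloor\lfloor 1/(10\eps)\rfloor$. The number of levels needed is thus of order $n/\eps$. It becomes $(n+\log(\eps/\eta))/\eps$ if commonly known gains larger than $\eta\leq\eps/2$ must also be excluded. These results hold for normal form games with either delivery date, and for exchange economies with \emph{ex post} delivery. For economies with \emph{interim} delivery, the non-emptiness result holds under free disposal. Under exact feasibility, no finite order guarantees non-emptiness when $\eps<1/4$.
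\end{abstract}

\textbf{Keywords:} interim core; coarse core; $\alpha$-core; mutual knowledge; common knowledge; exchange economies; partition model.

JEL Classification codes: C71; D51; D82.

\section{Introduction}

We ask whether common knowledge is needed for the non-emptiness of the \emph{interim} core. The setting is that of \citet{ASK19}: normal form games and exchange economies in which each player observes a cell of a finite partition before contracts are negotiated.

\bigskip
In the coarse core of \citet{WIL78}, an objection must benefit all members of a coalition throughout an event that is common knowledge among them. \citet{ASK19} keeps this requirement and proves non-emptiness for concave games and economies, with delivery either \emph{ex post} or \emph{interim}. He also examines the weak \emph{interim} private core of \citet{HaY01} and \citet{CPY11}, where a gain at a single state is enough to block, and shows that it can be empty.

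These two blocking rules are the ends of a scale. At order $0$, every member expects to gain. At order $1$, every member knows that all expect to gain. At order $2$, every member knows this, and so on. Common knowledge is order $\infty$. On a fixed finite information structure some finite order coincides with common knowledge, but that order can grow without bound with the number of cells. Our question is whether, up to a margin $\eps$, one order suffices for all structures.

\bigskip
Two lines of work are close to this question. \citet{VOL00}, \citet{DuV05}, \citet{DEC07} and \citet{MYE07} admit objections on events that are not initially common knowledge, by modelling what is communicated or which types take part. The type-agent core of \citet{DEC07}, in particular, is a nonempty refinement of the coarse core. There, every type bound by an objection has to gain. Under a finite-order rule, distant types are bound and may lose heavily, so his theorem does not apply.

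The second line studies approximations of common knowledge. Finite orders are known to be a poor substitute for it \citep{RUB89,LIP03}. Common $p$-belief behaves better \citep{MoS89}; see \citet{NEE96} and \citet{MOR99} on speculative trade, and \citet{PST26} for recent quantitative agreement theorems. We know of no earlier non-emptiness theorem for a core with finite-order blocking.

\bigskip
In this paper, we determine the required order up to an absolute constant, for concave utilities with values in $[0,1]$. In normal form games, and in economies with \emph{ex post} delivery, it is proportional to $n/\eps$ for small $\eps$. The stable outcome cannot in general be taken in the \emph{interim} core itself: for every $k$, there is a two-trader economy whose entire \emph{interim} core is blocked at order $k$ with margin $1/20$. It can be taken in the $\eta$-approximate \emph{interim} core, at a cost of about $\eps^{-1}\log(\eps/\eta)$ further levels, and this cost is unavoidable.

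The existence proof attaches an income to each type, supporting a core outcome. If all types in a ball of the knowledge graph gain, income must grow geometrically with the radius of the ball. We tax incomes slightly and pay the proceeds to well-separated centres, which makes such growth impossible around any centre.

\bigskip
Section 2 treats \emph{ex post} delivery and contains the main arguments. Section 3 treats \emph{interim} delivery, where the answer for economies depends on free disposal. Section 4 comments on beliefs and on the probability of an objection.

\section{\emph{Ex post} contract delivery}

\subsection{Conceptual aspects and normal form games}\label{NFG}

The players $N=\{1,\dots,n\}$ share a prior $\mu$ on a measurable space $(\Omega,\FF)$. A coalition is a nonempty subset of $N$.

\begin{itemize}
\item[\textbf{R1)}] The information field $\FF_i\subset\FF$ of player $i$ is generated by a finite partition $\PP_i$ with non-null cells.
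\end{itemize}

Write $\PP_i(w)$ for the cell containing $w$. An \emph{atom} is a non-null cell of the common refinement of the $\PP_i$. We discard a null set, so that the atoms partition $\Omega$.

Player $i$ has a nonempty convex set of actions $A_i$ in a separable Banach space, and a utility $u_i$ on $(\prod_{i'\in N}A_{i'})\times\Omega$.

\begin{itemize}
\item[\textbf{R2)}] Utilities are jointly measurable, concave in their first argument, and take values in $[0,1]$.
\end{itemize}

The bound in R2) fixes the unit in which margins are measured. We need neither compactness nor semicontinuity. With \emph{ex post} delivery, a strategy of $i$ is any $\FF$-measurable map $x_i:\Omega\to A_i$.

A \emph{type} is a pair $j=(i,K)$ with $K\in\PP_i$, and we write $K_j=K$. Let $J$ be the set of all types, and $J_S$ the set of types of members of $S$. The \emph{interim} payoff of $j=(i,K)$ at a profile $x$, and the payoff that a strategy $y_S$ of $S\ni i$ guarantees to $j$, are
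$$
g_j(x)=\frac1{\mu(K)}\int_K u_i(x(w),w)\,d\mu,\qquad h_j(y_S)=\inf_{y_{-S}}g_j(y_S,y_{-S}).
$$
Type $j$ \emph{gains more than} $\eps$ if $h_j(y_S)>g_j(x)+\eps$. Put
$$
\Gamma_\eps(x,y_S)=\{w:\ (i,\PP_i(w))\text{ gains more than }\eps\text{ for every }i\in S\}.
$$
For a union of atoms $E$, the event that every member of $S$ knows $E$ is
$$
M_S(E)=\{w:\ \PP_i(w)\subset E\text{ for every }i\in S\}.
$$
Let $M_S^k$ be the $k$-th iterate, with $M_S^0(E)=E$, and let $M_S^\infty(E)=\bigcap_kM_S^k(E)$. This last set is the largest subset of $E$ that belongs to $\bigcap_{i\in S}\FF_i$.

\begin{definition}\label{DEF}
Let $k\in\{0,1,\dots,\infty\}$ and $\eps\geq0$. A coalition $S$ \emph{$(k,\eps)$-blocks} $x$ if $M_S^k(\Gamma_\eps(x,y_S))\neq\emptyset$ for some strategy $y_S$. The set of profiles that no coalition $(k,\eps)$-blocks is denoted $\CC_k(\eps)$.
\end{definition}

\begin{remark}
The sets $\CC_k(\eps)$ increase with $k$ and with $\eps$. Finitely many positive gains have a positive minimum, so $\CC_\infty(0)$ is exactly the \emph{interim} core of \citet[Definition 1]{ASK19}.
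\end{remark}

Like \citet{WIL78}, we treat types as separate players. A strategy of $j=(i,K)$ is a measurable map $y_j:K\to A_i$, so a family $(y_j)_{j\in J}$ is the same thing as a profile. For $T\subset J$, let $V(T)$ be the set of $v\in\IR_+^J$ that vanish outside $T$ and for which some $y_T$ satisfies
$$
g_j(y_T,y_{J\setminus T})\geq v_j\quad\text{for all }j\in T\text{ and all }y_{J\setminus T}.
$$
For $T,T'\subset J_S$, say that $T'$ \emph{surrounds} $T$ if it contains every type of $J_S$ whose cell meets $\bigcup_{j\in T}K_j$.

\begin{lemma}\label{LV}
Under R1) and R2), the following hold.
\begin{itemize}
\item[V1)] $0\in V(T)\subset[0,1]^J$ for all $T$. The set $V(J)$ is convex, and consists of the $v\geq0$ such that $v\leq g(x)$ for some profile $x$.
\item[V2)] Let $\delta_T\geq0$ be balancing weights, that is, $\sum_{T\ni j}\delta_T=1$ for all $j$. If $v^T\in V(T)$ for all $T$, then $\sum_T\delta_Tv^T\in V(J)$.
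\item[V3)] If $T'$ surrounds $T$ in $J_S$ and $y_S$ is a strategy of $S$, then the vector equal to $h_j(y_S)$ on $T$ and to $0$ elsewhere lies in $V(T')$.
\end{itemize}
\end{lemma}

\begin{proof}
V1) holds because each $g_j$ is concave with values in $[0,1]$.

V2) is the computation of \citet{SCA71}. Let $y^T$ guarantee $v^T$, and put $y_m=\sum_{T\ni m}\delta_Ty^T_m$ for $m\in J$. Fix $j$. For each $m$, balancedness gives
$$
\beta_m:=\sum_{T\ni m,\,T\not\ni j}\delta_T=\sum_{T\ni j,\,T\not\ni m}\delta_T.
$$
Let $z_m=\beta_m^{-1}\sum_{T\ni m,\,T\not\ni j}\delta_Ty_m^T$ if $\beta_m>0$, and let $z_m$ be arbitrary otherwise. Then $y=\sum_{T\ni j}\delta_T\,(y^T,z_{J\setminus T})$. By concavity, $g_j(y)\geq\sum_{T\ni j}\delta_Tv_j^T$.

For V3), let the types of $T'$ play the restrictions of $y_S$. On the cell of any $j\in T$, all members of $S$ then play $y_S$. Hence $j$ obtains at least $h_j(y_S)$, whatever the other types do. The types of $T'\setminus T$ obtain at least $0$.
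\end{proof}

The next lemma produces weights $\lambda$ and incomes $\pi$ such that the weighted payoff of each type is at least its income after a prescribed redistribution. It adapts the $\lambda$-transfer method of \citet{SHA69}, which underlies the inner core \citep{QIN94}, and uses the weighted product of \citet{EiG59}. We write $\pi(T)=\sum_{j\in T}\pi_j$.

\begin{lemma}\label{LQ}
Assume V1) and V2), and that $V(J)$ contains a strictly positive vector. Let $Q$ be a nonnegative $J\times J$ matrix whose row sums are less than $1$. There are a profile $x$, a strictly positive $\lambda\in\IR^J$ and a probability vector $\pi$ on $J$ such that
\begin{align}
\lambda\cdot v&\leq\pi(T)&&\text{for all }T\subset J,\ v\in V(T),\label{core}\\
\lambda_jg_j(x)&\geq(\pi Q)_j&&\text{for all }j\in J.\label{budget}
\end{align}
\end{lemma}

\begin{proof}
Choose a stochastic matrix $\bar Q$ whose entries are all strictly larger than those of $Q$. Let $\Delta$ be the simplex of probability vectors on $J$, and $W$ the closure of $V(J)$. The set $W$ is compact and convex.

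For $\pi\in\Delta$, the vector $\pi\bar Q$ is strictly positive. Let $v(\pi)$ maximize $\prod_jv_j^{(\pi\bar Q)_j}$ on $W$. The maximizer is strictly positive, and it is unique by strict concavity of the logarithm. By the maximum theorem it is continuous in $\pi$. Put $\lambda_j(\pi)=(\pi\bar Q)_j/v_j(\pi)$. The first-order condition reads
$$
\lambda(\pi)\cdot v\leq\lambda(\pi)\cdot v(\pi)=1\quad\text{for all }v\in W.
$$

Define $\nu_\pi(T)=\sup_{v\in V(T)}\lambda(\pi)\cdot v$. This is nonnegative and continuous in $\pi$, with $\nu_\pi(\emptyset)=0$ and $\nu_\pi(J)=1$. By V2), $\sum_T\delta_T\nu_\pi(T)\leq\nu_\pi(J)$ for all balancing weights. The theorem of \citet{BON63} and \citet{SHA67} states that a finite game with side payments satisfying these inequalities has a nonempty core. Hence
$$
\Phi(\pi)=\{\pi'\in\Delta:\ \pi'(T)\geq\nu_\pi(T)\text{ for all }T\subset J\}
$$
is nonempty. The correspondence $\Phi$ has convex values and a closed graph, so Kakutani's theorem gives $\pi\in\Phi(\pi)$. With $\lambda=\lambda(\pi)$, this is \eqref{core}.

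Finally, $\lambda_jv_j(\pi)=(\pi\bar Q)_j>(\pi Q)_j$ for all $j$. These strict inequalities persist at some $v\in V(J)$ close to $v(\pi)$. Any $x$ with $g(x)\geq v$ satisfies \eqref{budget}.
\end{proof}

\begin{theorem}\label{TG}
Assume R1) and R2). Let $0<\eps<1$ and $0<\eta\leq\eps/2$. Then
$$
\CC_k(\eps)\cap\CC_\infty(\eta)\neq\emptyset\quad\text{for every}\quad k\geq3\left\lceil\frac2\eps\Big(n+\log_2\frac\eps\eta\Big)\right\rceil.
$$
In particular, $\CC_k(\eps)\neq\emptyset$ for every $k\geq3\lceil2(n+1)/\eps\rceil$.
\end{theorem}

\begin{proof}
Suppose that a type $(i,K)$ has payoff $0$ at every profile. Replace the utility of $i$ on $K$ by the constant $1$. This type gains in neither version, so no event $\Gamma_\tau$, $\tau\geq0$, changes. By convexity, we may therefore assume that $V(J)$ contains a strictly positive vector. Put $R=\lceil\frac2\eps(n+\log_2\frac\eps\eta)\rceil$. It suffices to treat $k=3R$.

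\medskip
\emph{Step 1: balls.} Fix a coalition $S$. Join two atoms when they lie in one cell of some member of $S$, and let $d_S$ be the distance in this graph, possibly infinite. For an atom $a$ and an integer $r\geq0$, put
$$
T^S_r(a)=\{j\in J_S:\ K_j\text{ contains an atom }a'\text{ with }d_S(a,a')\leq r\}.
$$
We use three facts.
\begin{itemize}
\item[(i)] $a\subset M_S^r(\Gamma_\eps(x,y_S))$ if and only if every type of $T^S_r(a)$ gains more than $\eps$.
\item[(ii)] $T^S_{r+1}(a)$ surrounds $T^S_r(a)$.
\item[(iii)] If $T^S_R(a)$ meets $T^S_R(c)$, then $T^S_{R-1}(c)\subset T^S_{3R}(a)$.
\end{itemize}
For (i), induction on $r$ shows that $a\subset M_S^r(E)$ exactly when $E$ contains all atoms within distance $r$ of $a$. For (ii), the cell of a type in $T^S_r(a)$ consists of atoms within distance $r+1$ of $a$. For (iii), the hypothesis gives $d_S(a,c)\leq2R+1$.

\medskip
\emph{Step 2: the redistribution.} For each $S$, choose a maximal set $Z_S$ of atoms such that the sets $T^S_R(c)$, $c\in Z_S$, are pairwise disjoint. For each $c\in Z_S$, choose a type $j(S,c)\in T^S_0(c)$. Let $Q_S$ have entry $1$ at $(m,j(S,c))$ whenever $c\in Z_S$ and $m\in T^S_R(c)$, and entry $0$ elsewhere. By disjointness its rows sum to at most $1$, and the rows outside $J_S$ vanish. Put
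$$
\theta=2^{-n}\eta,\qquad Q=(1-\eta)\,\mathrm{Id}+\theta\sum_SQ_S.
$$
Each player belongs to $2^{n-1}$ coalitions, so the row sums of $Q$ are at most $1-\eta/2$. Take $x,\lambda,\pi$ from Lemma \ref{LQ}, and write $b_j=\lambda_jg_j(x)$.

Let $0<\tau<1$. Suppose that all types of a nonempty $T\subset J_S$ gain more than $\tau$ from $y_S$. Since $h_j\leq1$, they satisfy $g_j(x)<h_j(y_S)-\tau\leq(1-\tau)h_j(y_S)$. By V3) and \eqref{core},
\begin{equation}\label{growth}
b(T)<(1-\tau)\,\pi(T')\quad\text{whenever }T'\text{ surrounds }T.
\end{equation}

\medskip
\emph{Step 3: $x\in\CC_\infty(\eta)$.} Suppose that $F=M_S^\infty(\Gamma_\eta(x,y_S))$ is nonempty. The set $T=\{j\in J_S:K_j\subset F\}$ is nonempty and surrounds itself, and its types gain more than $\eta$. Thus \eqref{growth} gives $b(T)<(1-\eta)\pi(T)$, which contradicts \eqref{budget}.

\medskip
\emph{Step 4: $x\in\CC_{3R}(\eps)$.} Suppose that an atom $a$ lies in $M_S^{3R}(\Gamma_\eps(x,y_S))$. By maximality of $Z_S$, the set $T^S_R(a)$ meets $T^S_R(c)$ for some $c\in Z_S$. By (i) and (iii), all types of $T^S_{R-1}(c)$ gain more than $\eps$.

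Put $\sigma_r=\pi(T^S_r(c))$. Every $T^S_r(c)$ contains $j(S,c)$. So \eqref{budget}, (ii) and \eqref{growth} give
$$
(1-\eta)\sigma_r+\theta\sigma_R\ \leq\ b(T^S_r(c))\ <\ (1-\eps)\sigma_{r+1},\qquad0\leq r<R.
$$
In particular $\sigma_R>0$. Since $(1-\eta)/(1-\eps)\geq1+\eps/2$, we obtain
$\sigma_{r+1}>(1+\eps/2)\sigma_r+\theta\sigma_R$. Iterating from $\sigma_0\geq0$,
$$
\sigma_R>\theta\sigma_R\,\frac2\eps\Big((1+\eps/2)^R-1\Big).
$$
Therefore $(1+\eps/2)^R<1+2^{n-1}\eps/\eta\leq2^n\eps/\eta$. But $1+t\geq2^t$ on $[0,1]$, so $(1+\eps/2)^R\geq2^{\eps R/2}\geq2^n\eps/\eta$. This is a contradiction.

The last assertion of the theorem is the case $\eta=\eps/2$.
\end{proof}

\subsection{Exchange economies}\label{EX}

Trader $i$ now has an integrable endowment $e_i:\Omega\to\IR^l_+$ and a utility $\psi_i$ on $\IR_+^l\times\Omega$ that depends on his own consumption only. An allocation of $S$ is a family of $\FF$-measurable maps $y_i:\Omega\to\IR^l_+$, $i\in S$, such that
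\begin{equation}\label{feas}
\sum_{i\in S}y_i=\sum_{i\in S}e_i\quad\text{a.e.}
\end{equation}
Define $g_j$ from $\psi_i$ as before. Outsiders have no influence, so $h_j(y_S)=g_j(y_i)$ for $j=(i,K)$. Definition \ref{DEF} applies, with allocations in place of strategies and profiles.

\begin{theorem}\label{TE}
Under R1) and R2), the conclusion of Theorem \ref{TG} holds for exchange economies with \emph{ex post} delivery.
\end{theorem}

\begin{proof}
The normalization at the start of the proof of Theorem \ref{TG} remains valid, because an allocation of $S$, completed by the outsiders' endowments, is an allocation of $N$. The rest of that proof uses only V1)--V3). We define sets $V(T)$ with these properties.

For $j=(i,K)$, put $e_j=e_i\chi_K$, where $\chi_K$ is the indicator of $K$. Let $V(T)$ consist of the $v\geq0$, vanishing outside $T$, for which there are measurable $y_j\geq0$, $j\in T$, vanishing outside $K_j$, with
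$$
\sum_{j\in T}y_j\leq\sum_{j\in T}e_j\ \text{ a.e.},\qquad g_j(y_j)\geq v_j\ \text{ for }j\in T.
$$
A concave function that is bounded below on $\IR^l_+$ is nondecreasing. When $T=J$, any surplus can thus be given to trader $1$ without lowering a payoff. Together with concavity, this gives V1).

For V2), let $y^T$ yield $v^T$ and put $y_j=\sum_{T\ni j}\delta_Ty_j^T$. Then
$$
\sum_{j\in J}y_j\leq\sum_T\delta_T\sum_{j\in T}e_j=\sum_{j\in J}e_j,
$$
and concavity gives the required payoffs.

For V3), take $y_j=y_i\chi_K$ for $j=(i,K)\in T$, and $y_j=0$ for $j\in T'\setminus T$. On $\bigcup_{j\in T}K_j$ we have $\sum_{j\in T'}y_j\leq\sum_{i\in S}e_i=\sum_{j\in T'}e_j$ a.e. Elsewhere $\sum_{j\in T'}y_j=0$.
\end{proof}

\subsection{The order cannot be reduced}

Both terms in the bound of Theorem \ref{TG} are needed. The examples below have finitely many states and continuous utilities, and the games have polytopes as action sets. They therefore also satisfy the hypotheses of \citet{ASK19}, so their \emph{interim} cores are nonempty.

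\begin{theorem}\label{TL}
Let $n\geq2$, $0<\eps\leq1/20$ and $0<\eta\leq\eps/2$. Each of the following occurs in some $n$-player normal form game, and in some $n$-trader exchange economy, with \emph{ex post} delivery and satisfying R1) and R2):
\begin{itemize}
\item[(a)] $\CC_k(\eps)=\emptyset$ for all $k<\lfloor n/2\rfloor\,\lfloor1/(10\eps)\rfloor$;
\item[(b)] $\CC_k(\eps)\cap\CC_\infty(\eta)=\emptyset$ for all $k<\lfloor\log_2(\eps/\eta)/(10\eps)\rfloor$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{A family of models.} Let $\Omega$ be a finite tree with root $o$, in which every node has at most two children, and let $\mu$ be uniform. Write $w^-$ for the parent of $w$. Each node $w$ has a \emph{holder} $H(w)\in N$, distinct from the holders of its parent and of its sibling. The partition $\PP_i$ consists of the pairs $\{w^-,w\}$ with $w\neq o$ and $H(w)=i$, which are disjoint, and of singletons. The \emph{receivers} at $w$ are the holders of its children. The players who are neither holder nor receiver at $w$ are \emph{bystanders}, and their cell is $\{w\}$.

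Fix $\alpha\in(0,1]$. A \emph{plan} specifies, at each node, numbers $m,t,z\geq0$ with $m+t+z\leq1$, and a number $s\in[0,1]$. The payoffs at that node are:
\begin{itemize}
\item $\alpha m$ for the holder, and $z$ for every bystander;
\item $t$ for the receiver, if there is exactly one;
\item $s$ and $1-s$ for the receivers, if there are two.
\end{itemize}

To obtain a game, let each $A_i$ be the set of such quadruples $(m,t,z,s)$, and let the action of $H(w)$ alone determine the payoffs at $w$.

To obtain an economy, take goods $0,1,\dots,n$. At $w$, the holder owns one unit of each good and the others own nothing. The utility of a bundle $x$ at $w$ is
\begin{itemize}
\item $\alpha\min\{1,x^1,\dots,x^n\}$ for the holder, and $\min\{1,x^i\}$ for a bystander $i$;
\item $\min\{1,x^1,\dots,x^n\}$ for a sole receiver;
\item $\min\{1,x^0\}$ for each of two receivers.
\end{itemize}

In both models, a coalition can choose any quadruples at the nodes held by its members, and guarantee its members at least the corresponding payoffs there. In the economy, the holder hands out the required amounts and keeps the rest.

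Conversely, every outcome is weakly dominated, node by node, by a plan. In the economy, let $m$ and $t$ be the least amounts among goods $1,\dots,n$ consumed by the holder and by the sole receiver, with $t=0$ if there is no sole receiver. Put $z=1-m-t$. If there are two receivers, let $s$ be the amount of good $0$ consumed by the first. Lowering payoffs only makes blocking easier, so it suffices to block every plan.

Given a plan and $w\neq o$, let $\rho(w)$ be the payoff of $H(w)$ at $w^-$. The type $(H(w),\{w^-,w\})$ has \emph{interim} payoff $(\rho(w)+\alpha m(w))/2$, and can guarantee $\alpha/2$ alone. The type $(H(o),\{o\})$ has payoff $\alpha m(o)$, and can guarantee $\alpha$. For a single player, all orders of blocking coincide. So a plan that no single player blocks with margin $\tau$ satisfies
\begin{equation}\label{IR}
\alpha(1-m(o))\leq\tau,\qquad\alpha(1-m(w))\leq\rho(w)+2\tau\quad(w\neq o).
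\end{equation}

\medskip
\emph{Proof of (a).} Put $\alpha=1$, $q=\lfloor n/2\rfloor$ and $L=\lfloor1/(10\eps)\rfloor$. A \emph{segment} is a path of $L$ nodes. The root has one child, which begins a segment of generation $1$. For $\gamma<q$, the last node of each segment of generation $\gamma$ is a fork. Its two children are held by players $2\gamma+1$ and $2\gamma+2$, and each begins a segment of generation $\gamma+1$. Every other node is held by player $1$ if its depth is even, and by player $2$ if it is odd.

Take a plan satisfying \eqref{IR} with $\tau=\eps$. Follow a branch from the root to a leaf, choosing at each fork a child with $\rho\leq1/2$. The child of the root also has $\rho=t(o)\leq\eps\leq1/2$.

Let $S$ be the set of holders along this branch. At each fork of the branch, the holder of the rejected child is outside $S$. Hence the branch is a connected component for $d_S$, and $d_S$ is the distance along it.

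Let $w_1,\dots,w_L$ be any segment of the branch. We have $\rho(w_1)\leq1/2$, and $\rho(w_{d+1})=t(w_d)\leq1-m(w_d)$ for $d<L$. By \eqref{IR} and induction,
$$
m(w_d)\geq\tfrac12-2\eps d,\qquad1\leq d\leq L.
$$
The coalition $S$ deviates as follows. At the root it chooses $(m,t,z)=(0,1,0)$. At each fork of the branch it sets $s$ so that the chosen receiver gets $1$. At $w_d$ it chooses
$$
t'=t+5\eps(L-d),\qquad z'=z+2\eps,\qquad m'=m-5\eps(L-d)-2\eps.
$$
This is admissible, since the sum is unchanged and $m'\geq(\frac12-5\eps L)+\eps(3d-2)\geq0$.

The receipt $\rho(w_d)$ rises by at least $5\eps(L-d+1)$. For $d>1$ this is the change in $t(w_{d-1})$, and for $d=1$ the rise is at least $1/2\geq5\eps L$. The holder's type at $w_d$ therefore gains at least $(5\eps-2\eps)/2>\eps$. The bystanders in $S$ gain at least $2\eps$. A receiver in $S$ is the holder of the next node of the branch, and has the same type at both nodes.

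Thus $\Gamma_\eps$ contains the whole branch except possibly $o$. The leaf is at distance $qL$ from $o$, so it lies in $M_S^k(\Gamma_\eps)$ for all $k<qL$.

\medskip
\emph{Proof of (b).} Put $\alpha=1-5\eps$ and $D=\lfloor\log_2(\eps/\eta)/(10\eps)\rfloor$. Since $1-t\geq4^{-t}$ on $[0,1/2]$, we have $\alpha^{-D}\leq2^{10\eps D}\leq\eps/\eta$. The tree is a path $o=w_0,w_1,\dots,w_D$, held alternately by players $1$ and $2$.

Take a plan satisfying \eqref{IR} with $\tau=\eta$. Put $\xi_d=1-m(w_d)$ and $c=2\eta/(5\eps)$. Then $\xi_0\leq\eta/\alpha$. For $d\geq1$ we have $\alpha\xi_d\leq\xi_{d-1}+2\eta$, that is, $\xi_d+c\leq(\xi_{d-1}+c)/\alpha$. Hence, for $0\leq d\leq D$,
$$
\xi_d\leq\frac\eps\eta\Big(\frac\eta\alpha+\frac{2\eta}{5\eps}\Big)=\frac\eps\alpha+\frac25\leq\frac1{15}+\frac25<\frac12.
$$
So $S=\{1,2\}$ can lower $m$ by $1/2$ at every node, while raising $t$ by $1/2$ at $w_0,\dots,w_{D-1}$ and $z$ by $1/2$ at $w_D$. The holders' types at $w_1,\dots,w_D$ gain at least $(1-\alpha)/4>\eps$. The member of $S$ who is a bystander at $w_D$ gains at least $1/2$. Thus $\Gamma_\eps\supset\{w_1,\dots,w_D\}$, and $w_D\in M_S^k(\Gamma_\eps)$ for all $k<D$.
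\end{proof}

\begin{corollary}\label{COR}
Let $n\geq2$, $0<\eps\leq1/20$ and $0<\eta\leq\eps/2$. Let $\kappa$ be the least $k$ such that $\CC_k(\eps)\cap\CC_\infty(\eta)\neq\emptyset$ in every $n$-player game with \emph{ex post} delivery satisfying R1) and R2). Then
$$
\frac{n+\log_2(\eps/\eta)}{60\,\eps}\ \leq\ \kappa\ \leq\ \frac{7\,\big(n+\log_2(\eps/\eta)\big)}{\eps}.
$$
The same bounds hold for exchange economies with \emph{ex post} delivery.
\end{corollary}

\begin{proof}
The upper bound follows from Theorems \ref{TG} and \ref{TE}. We have $\lfloor n/2\rfloor\geq n/3$, and $\lfloor t\rfloor\geq2t/3$ for $t\geq2$. Theorem \ref{TL} therefore gives $45\eps\kappa\geq n$ and $15\eps\kappa\geq\log_2(\eps/\eta)$. Add these inequalities.
\end{proof}

\begin{remark}
Fix a finite $k$ and take $\eta$ small in Theorem \ref{TL}(b). We obtain a two-trader economy in which $\CC_\infty(0)\cap\CC_k(1/20)=\emptyset$. So $\eta$ cannot be replaced by $0$ in Theorem \ref{TE}, however large the order. The same holds for Theorem \ref{TG}.
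\end{remark}

\section{\emph{Interim} contract delivery}

Suppose now that contracts are carried out before any further information arrives. Every strategy of player $i$ must then be $\FF_i$-measurable, whether he is inside or outside the objecting coalition. Definition \ref{DEF} is otherwise unchanged. As in \citet{ASK19}, incentive constraints are left aside.

\begin{theorem}\label{TI}
Theorems \ref{TG} and \ref{TL} and Corollary \ref{COR} hold, under the same hypotheses, for normal form games with \emph{interim} delivery.
\end{theorem}

\begin{proof}
Restrict the strategies of each type $j$ to the constant maps on $K_j$. These are preserved by convex combinations, so the proofs of Lemma \ref{LV} and Theorem \ref{TG} apply as written.

In the games of Theorem \ref{TL}, the action of player $i$ matters only at the nodes he holds, and each of his cells contains at most one of them. Every choice at these nodes therefore extends to an $\FF_i$-measurable strategy, and that proof applies too. The corollary follows as before.
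\end{proof}

\subsection{Exchange economies}

Endowments and consumptions of trader $i$ are now $\FF_i$-measurable. We speak of \emph{exact feasibility} when coalitions are subject to \eqref{feas}, as in \citet{ASK19}. We speak of \emph{free disposal} when the equality in \eqref{feas} is replaced by $\leq$ for all coalitions. The distinction now matters, since a surplus need not be measurable for any trader.

\begin{theorem}\label{TEI}
Consider exchange economies with \emph{interim} delivery that satisfy R1) and R2).
\begin{itemize}
\item[(a)] With free disposal, the conclusion of Theorem \ref{TG} holds.
\item[(b)] With exact feasibility, for every finite $k$ there is an economy with two traders and two goods in which $\CC_k(\eps)=\emptyset$ for all $0\leq\eps<1/4$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Repeat the proof of Theorem \ref{TE}, requiring each $y_j$ to be constant on $K_j$. The constructions for V2) and V3) preserve this requirement. For V1), the surplus is discarded.

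(b) Let $\Omega=\{0,\dots,k+2\}$, with the uniform prior. The cells of trader $1$ are the nonempty sets $\{2d,2d+1\}\cap\Omega$, and those of trader $2$ are the nonempty sets $\{2d-1,2d\}\cap\Omega$. Both own $(\frac12,\frac12)$ in every state. Call a type \emph{exceptional} if its cell contains $k+2$, and \emph{ordinary} otherwise. Trader $i$ has utility $\min\{1,x^i\}$ on his ordinary cells, and $\min\{1,x^{3-i}\}$ on his exceptional cell.

In any allocation, $x_1=(1,1)-x_2$ is measurable for both partitions, so it is constant. Suppose that no single trader blocks $x$ with margin $\eps$. The exceptional types force each trader $i$ to hold at least $\frac12-\eps$ of good $3-i$. Hence each trader $i$ holds at most $\frac12+\eps$ of good $i$.

Now give all of good $i$ to trader $i$, in every state. Every ordinary type gains at least $\frac12-\eps>\eps$. The exceptional cells lie in $\{k+1,k+2\}$, so $\Gamma_\eps\supset\{0,\dots,k\}$. Therefore $0\in M_N^k(\Gamma_\eps)$.
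\end{proof}

\subsection{Comparison with the weak \emph{interim} private core}

Under exact feasibility, $\CC_0(0)$ is the weak \emph{interim} private core discussed in \citet[Section 3.2]{ASK19}. The emptiness example given there has three traders, one of whom has a decreasing utility in one state. Theorem \ref{TEI}(b) uses two traders with nondecreasing utilities, and covers every finite order and every margin below $1/4$. By \citet[Theorem 4]{ASK19}, $\CC_\infty(0)$ is nonempty in these same economies.

Of the four models in that paper, this is thus the only one in which no finite order, chosen independently of the information structure, guarantees approximate non-emptiness under R1) and R2).

\section{Comment on beliefs and rare events}

The objection in Theorem \ref{TL}(a) concerns one branch of a large tree, an event of small probability. We show that the linear dependence on $n$ can only come from such events. The argument also applies when knowledge is replaced by the $p$-belief of \citet{MoS89}. For $0<p\leq1$ and a union of atoms $E$, put
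$$
B_{S,p}(E)=\{w:\ \mu(E\,|\,\PP_i(w))\geq p\text{ for every }i\in S\},
$$
so that $B_{S,1}=M_S$.

\begin{theorem}\label{TB}
Consider a normal form game with either delivery date, or an exchange economy with \emph{ex post} delivery. Assume R1) and R2), and let $0<\eps<1$ and $0<\eta\leq\eps/2$. The outcome $x$ given by Theorems \ref{TG}, \ref{TE} and \ref{TI} can be chosen so that, in addition,
$$
\mu\Big(B_{S,p}^k\big(\Gamma_{\eps+1-p}(x,y_S)\big)\Big)\leq\frac{2n\eps/\eta}{(1+\eps/2)^{k+1}-1}
$$
for all $S$, all $y_S$, all $p\in(0,1]$ and all integers $k\geq0$.
\end{theorem}

\begin{proof}
In Step 2 of the proof of Theorem \ref{TG}, add $\eta\mu(K_j)/(4n)$ to every entry of column $j$ of $Q$, for each $j$. Since $\sum_j\mu(K_j)=n$, the row sums are now at most $1-\eta/4$. Steps 3 and 4 remain valid, as they use only lower bounds on the entries of $Q$.

Write $\Gamma=\Gamma_{\eps+1-p}(x,y_S)$. A type of $J_S$ whose cell meets $\Gamma$ gains more than $\eps+1-p$. As $p>0$, it follows that $B_{S,p}(\Gamma)\subset\Gamma$. Put $E_r=B_{S,p}^{k-r}(\Gamma)$ for $0\leq r\leq k$, and $E_{k+1}=\Omega$. By monotonicity of $B_{S,p}$, these events increase with $r$. Let $T_r$ be the set of types of $J_S$ whose cell meets $E_r$.

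Fix $r\leq k$. Every $j\in T_r$ satisfies $\mu(E_{r+1}\,|\,K_j)\geq p$. In a game, let the types of $T_{r+1}$ play $y_S$. In an economy, let them carry out $y_S$ on $E_{r+1}$ and consume nothing elsewhere. All types of $J_S$ present on $E_{r+1}$ belong to $T_{r+1}$, and utilities lie in $[0,1]$. So each $j\in T_r$ is guaranteed
$$
v_j:=h_j(y_S)-(1-p)>g_j(x)+\eps.
$$
The vector $v$, extended by $0$, thus lies in $V(T_{r+1})$, and $g_j(x)\leq(1-\eps)v_j$ on $T_r$. The cells of $T_r$ cover $E_0$. By \eqref{budget} and \eqref{core},
$$
(1-\eta)\pi(T_r)+\frac\eta{4n}\mu(E_0)\ \leq\ b(T_r)\ \leq\ (1-\eps)\pi(T_{r+1}).
$$
Hence $\pi(T_{r+1})\geq(1+\eps/2)\pi(T_r)+\frac\eta{4n}\mu(E_0)$ for $0\leq r\leq k$. Iterating,
$$
1\geq\pi(T_{k+1})\geq\frac\eta{4n}\,\mu(E_0)\,\frac2\eps\Big((1+\eps/2)^{k+1}-1\Big),
$$
which is the stated bound.
\end{proof}

Take $p=1$ and $\eta=\eps/2$. For any $\delta>0$, once $k\geq\frac2\eps\log_2(1+4n/\delta)$, each single objection to $x$ with margin $\eps$ is mutually known to order $k$ with probability at most $\delta$. So a number of levels logarithmic in $n$ makes every given objection unlikely, while a number linear in $n$ can be needed to exclude them all. Letting $k\to\infty$ in Theorem \ref{TB} also shows that, at the same $x$, gains larger than $\eps+1-p$ are never common $p$-belief in any coalition.

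\end{document}
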